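# The Cost of Eliminating Static Causal Laws by Symmetry-Preserving Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

Action language C+ describes indirect effects of actions by static causal laws, which Pednault's language ADL does not have. We determine the cost of eliminating these laws for translations that preserve the symmetries of the given description. A translation may introduce arbitrary auxiliary fluents, with arbitrary values, and may replace each action by a fixed sequence of $q$ actions. For descriptions of size $n$ whose static laws are acyclic definitions of depth $d$, the worst-case size of the best translation is $n^{\Theta(d/q)}$, provided that $q\le d\le n^{1/3-\varepsilon}$. If direct effects do not depend on the defined fluents, it is $n^{\Theta(\sqrt{d/q})}$, provided that $q\le d\le n^{2/3-\varepsilon}$. Deterministic definite descriptions with cyclic laws can require size $2^{\Omega(n)}$, whatever $q$ is. The lower bounds use no complexity-theoretic assumptions.

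## 1 Introduction

Static causal laws are one of the main answers to the ramification problem. They allow us to state the direct effects of an action and leave its other effects to be inferred. Giunchiglia, Lee, Lifschitz and Turner [2001] combined such laws with multi-valued fluents in language C+. They showed that constants with finite domains can be replaced by Boolean constants. They also embedded ADL [Pednault, 1994] in C+, and noted that the image of the embedding has no static laws.

That observation does not tell us whether static laws can be eliminated too. Consider a device whose components are described by laws such as

$$\textbf{caused } \mathit{Live}(z) \textbf{ if } \mathit{Live}(x)\wedge \mathit{Live}(y)\wedge \mathit{On}(w).$$

We can obtain an ADL description by substituting these laws into one another, at a cost exponential in the depth of the device. But there may be a better choice of fluents. Auxiliary fluents can hold precomputed information, remember the past, and carry a computation from one action to the next. To show that static laws are indispensable, we need to rule out all such uses.

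We do this for translations that are *symmetric*: every renaming of symbols that leaves the input unchanged must extend to a renaming that leaves the output unchanged. A translation that pays no attention to the spelling or order of names has this property. Let $n$ be the size of the input, and let each action be implemented by a fixed sequence of $q$ ADL actions. For any fixed $\varepsilon>0$, the worst-case size of the best symmetric translation is as follows.

| Static laws | Size | Range |
|---|---|---|
| acyclic, of depth $d$ | $n^{\Theta(d/q)}$ | $q\le d\le n^{1/3-\varepsilon}$ |
| the same, with direct effects independent of derived fluents | $n^{\Theta(\sqrt{d/q})}$ | $q\le d\le n^{2/3-\varepsilon}$ |
| cyclic, in a deterministic definite description | at least $2^{\Omega(n)}$ | every $q$ |

In the first case, no auxiliary fluents improve on substitution by more than a constant factor in the exponent. In the second, they reduce the exponent to its square root, and no further. In the third, longer plans do not help, and the trivial bound $2^{O(n)}$ for $q=1$ is optimal.

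The symmetry requirement is a real restriction. Without it, a superpolynomial lower bound for acyclic laws would imply that polynomial-size circuits are more powerful than polynomial-size formulas. We can relax it, however: the first two lower bounds hold even if only a subgroup of index $2^{n^\eta}$ of the symmetries is preserved, for a suitable $\eta>0$.

The closest work on action languages is by Lin [2003], who compiles causal theories into successor state axioms, and by Thiébaux, Hoffmann and Nebel [2005]. Using the framework of Nebel [2000], the latter show that eliminating PDDL axioms requires superpolynomial growth of descriptions or plans. That theorem does not require symmetry, but it relies on a complexity-theoretic assumption. ADL updates also resemble the dynamic programs of Patnaik and Immerman [1997]. For these, there are lower bounds with logically defined initialization [Grädel and Siebertz, 2012], and with invariant initialization and quantifier-free updates [Zeume and Schwentick, 2015]. There the auxiliary data have fixed arity, while our fluents need not be indexed by tuples of input symbols at all. Lower bounds for symmetric circuits and formulas [Anderson and Dawar, 2017; Rossman, 2019; He and Rossman, 2023] concern a single evaluation, with no memory between actions.

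Sections 2 and 3 define action descriptions and their implementations in ADL. Section 4 presents two elimination methods. Section 5 reduces lower bounds to a game on linear equations, and Section 6 uses the game to prove both methods optimal in the ranges above. Section 7 deals with cyclic laws.

## 2 Action Descriptions

### 2.1 Language C+

We review the part of C+ that we need. A signature consists of finitely many *fluent symbols* and Boolean *action symbols*. Each fluent has a finite domain with at least two values. Formulas are built from atoms $c=v$ by negation and by conjunction and disjunction of finite sets of formulas. For Boolean $c$, we write $c$ and $\neg c$ for the atoms $c=\mathbf t$ and $c=\mathbf f$.

An *action description* is a finite set of static laws **caused** $F$ **if** $G$ and dynamic laws **caused** $F$ **if** $G$ **after** $H$, where $F$ and $G$ contain no action symbols. It is *definite* if every head $F$ is an atom or $\bot$. Its *size* is the total length of its laws plus the number of atoms in its signature. We use four abbreviations.

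| Expression | Meaning |
|---|---|
| **inertial** $F$ | **caused** $F$ **if** $F$ **after** $F$ |
| $\alpha$ **causes** $F$ **if** $H$ | **caused** $F$ **if** $\top$ **after** $\alpha\wedge H$ |
| **nonexecutable** $\alpha$ **if** $H$ | $\alpha$ **causes** $\bot$ **if** $H$ |
| **never** $F$ | **caused** $\bot$ **if** $F$ |

A *state* is an interpretation of the fluents that satisfies $G\supset F$ for every static law. Since ADL has no concurrency, we consider only actions that make exactly one action symbol true, and identify them with that symbol. For states $s,s'$, the transition $\langle s,\alpha,s'\rangle$ is *causally explained* if $s'$ is the only model of the heads of the applicable laws. A law is applicable if $s'\models G$ and, in the dynamic case, $s\cup\alpha\models H$.

A description is *deterministic* if for each $s$ and $\alpha$ there is at most one such $s'$. A sequence of actions is *executable* from $s_0$ if it labels a path of causally explained transitions starting at $s_0$.

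### 2.2 Acyclic Descriptions

Divide the fluents into *basic* and *derived*. An *acyclic* description consists of the laws

$$
\begin{array}{ll}
\textbf{nonexecutable } \alpha \textbf{ if } \neg \mathit{Pre}^\alpha,&\\
\textbf{inertial } c=v & (c \text{ basic}),\\
\alpha \textbf{ causes } c=v \textbf{ if } U^\alpha_c(v) & (c \text{ basic}),\\
\textbf{caused } c=v \textbf{ if } F_c(v) & (c \text{ derived}),
\end{array}
$$

subject to three conditions:

- for each $\alpha$ and $c$, the formulas $U_c^\alpha(v)$ are pairwise inconsistent;
- for each derived $c$, every interpretation satisfies exactly one of the formulas $F_c(v)$;
- the relation "$c'$ occurs in some $F_c(v)$" has no cycles.

Laws in which $U^\alpha_c(v)$ is $\bot$ are omitted. Every interpretation of the basic fluents extends to exactly one state, and the description is definite and deterministic.

Basic fluents have *level* 0. The level of a derived fluent $c$ is the least positive integer exceeding the levels of all fluents in the formulas $F_c(v)$. The *depth* of the description is the largest level. The description is *feedback-free* if no derived fluent occurs in any $U^\alpha_c(v)$. Derived fluents may still occur in preconditions.

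For instance, a combinational circuit whose inputs are set by actions has a feedback-free description. Adding latches that store derived values introduces feedback.

## 3 Implementations in ADL

### 3.1 ADL Descriptions

To make the lower bounds stronger, we use a liberal version of ADL. Fix any set of values containing $\mathbf t$ and $\mathbf f$, possibly infinite. An *operation* is any function from finite multisets of values to values. A *term* is a finite rooted tree with unordered children, in which every node is labeled by an operation, except that a leaf may be labeled by a fluent. Terms are evaluated from the leaves up.

An *ADL description* has finitely many fluents and actions. It specifies a term $\mathit{Pre}(\beta)$ for each action $\beta$, and a term $\mathit{New}(\beta,c)$ for each action $\beta$ and fluent $c$. Action $\beta$ is executable when $\mathit{Pre}(\beta)$ has value $\mathbf t$. It assigns to all fluents $c$ simultaneously the values of the terms $\mathit{New}(\beta,c)$. The *size* of the description is the total number of nodes in its terms.

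This includes the ADL of Giunchiglia et al. [2001], with quantifiers expanded and an update condition written out for each value. The root of $\mathit{New}(\beta,c)$ receives the old value of $c$ and the truth values of these conditions, each tagged by a unary operation, and selects the new value. Our upper bounds use only Boolean fluents and propositional formulas, so they hold for their version as well.

### 3.2 Symmetric Implementations

Let $D$ be an action description with a state $s_0$. A *$q$-step implementation* of $(D,s_0)$ is an ADL description with an initial state $s_0'$ and with actions $\alpha^1,\dots,\alpha^q$ for each action symbol $\alpha$ of $D$. We require that a sequence be executable in $D$ from $s_0$ iff the result of replacing each $\alpha$ by $\alpha^1\cdots\alpha^q$ is executable from $s_0'$. Nothing is assumed about the relation between the fluents of the two descriptions.

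A *symmetry* of $(D,s_0)$ is a domain-preserving permutation of the fluent symbols and of the action symbols that maps $D$ to itself and $s_0$ to itself. Let a group act on $(D,s_0)$ by symmetries. An implementation *respects* this group if the group also acts on the fluents of the implementation so that, for each element $g$,

- renaming fluents by $g$ turns $\mathit{Pre}(\alpha^i)$ into $\mathit{Pre}((g\alpha)^i)$ and $\mathit{New}(\alpha^i,c)$ into $\mathit{New}((g\alpha)^i,gc)$;
- $s_0'(gc)=s_0'(c)$ for every fluent $c$.

It is *symmetric* if it respects the group of all symmetries.

Suppose, for instance, that a translation names its auxiliary fluents by tuples, sets or other expressions built from input symbols. If renaming the input merely renames the output, then the output is symmetric. Fluents whose finitely many *values* are renamed can first be replaced by Boolean fluents, one for each value. When update conditions are written out for each value, this increases size only polynomially.

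## 4 Two Elimination Methods

In both methods, all auxiliary fluents are indexed by atoms, action symbols and numbers, and no arbitrary choices are made. Since symmetries preserve levels, the resulting implementations are symmetric.

### 4.1 Unfolding

To *unfold* an atom $c=v$ with $c$ derived is to replace it by $F_c(v)$. In a description of size $n$, unfolding through $k$ levels produces a formula of size $n^{O(k)}$.

**Proposition 1.** *Let $D$ be acyclic, of size at most $n$ and depth at most $d$, and let $1\le q\le d\le n$. For every state $s_0$, there is a symmetric $q$-step implementation of $(D,s_0)$ of size $n^{O(d/q)}$.*

*Proof.* Use one Boolean fluent for each fluent atom of $D$, initialized according to $s_0$. Let $k=\lceil d/q\rceil$. Action $\alpha^1$ has precondition $\mathit{Pre}^\alpha$, and gives each basic atom $c=v$ the value of

$$U^\alpha_c(v)\vee\Big(c=v\wedge\neg\bigvee_{v'}U^\alpha_c(v')\Big).\tag{1}$$

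It also updates the atoms of levels $1,\dots,k$, by unfolding them down to basic atoms and substituting (1). For $i>1$, action $\alpha^i$ is always executable. It updates the atoms of levels $(i-1)k+1,\dots,ik$ by unfolding them down to level $(i-1)k$ or below, and leaves the other atoms unchanged. After $\alpha^q$ all atoms have their correct values. There are polynomially many terms, each of size $n^{O(k)}$. ∎

### 4.2 Lookahead

Without feedback, we can begin evaluating the static laws before we know which actions will occur. Spreading a computation over several updates is a familiar technique in dynamic complexity [Datta et al., 2019]. Here we run one computation for each possible continuation.

**Proposition 2.** *If $D$ in Proposition 1 is feedback-free, then the size can be reduced to $n^{O(\sqrt{d/q})}$.*

*Proof.* Let $k=\lceil\sqrt{d/q}\,\rceil$. Let $\Sigma$ consist of the action symbols and a dummy symbol with no effects. For a state $s$ and a word $w$ over $\Sigma$, let $sw$ be the state obtained by applying (1) for each letter of $w$, ignoring preconditions. Use the following Boolean fluents:

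- the basic atoms of $D$;
- $\mathit{Last}(r,\alpha)$ for $1\le r\le k$ and $\alpha\in\Sigma$, saying that the $r$-th most recent action was $\alpha$;
- $T(r,w,A)$ for $1\le r\le kq$, $w\in\Sigma^k$, and fluent atoms $A$ of level at most $rk$.

Initially the basic atoms agree with $s_0$, the recorded actions are dummies, and $T(r,w,A)$ is true iff $s_0w\models A$.

The basic atoms and $\mathit{Last}$ are updated only by the actions $\alpha^q$. The fluents $T$ are updated at every step. The new value of $T(1,w,A)$ says whether $A$ holds in $sw$, where $s$ is the state determined by the current basic atoms. To express this, unfold $A$ through at most $k$ levels and then substitute (1) $k$ times. Because $D$ is feedback-free, these substitutions introduce no derived fluents. The new value of $T(r+1,w,A)$ is obtained by unfolding $A$ down to level $rk$ or below and replacing each atom $B$ by $T(r,w,B)$.

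Let $s_j$ be the state of $D$ after $j$ actions, with $s_j=s_0$ for $j<0$. Since $k^2q\ge d$, the fluent $T(kq,w,A)$ exists for every fluent atom $A$. After $jq$ steps, it is true iff $s_{j-k}w\models A$. Hence $s_j\models A$ iff

$$\bigvee_{w\in\Sigma^k}\Big(T(kq,w,A)\wedge\bigwedge_{r=1}^k \mathit{Last}(r,w_{k+1-r})\Big).$$

Substituting these formulas in $\mathit{Pre}^\alpha$ gives the precondition of $\alpha^1$. The other preconditions are $\top$. Both the number of terms and their sizes are $n^{O(k)}$. ∎

## 5 A Game for Lower Bounds

We will exhibit two sequences of actions that no small implementation can tell apart. One describes a consistent system of linear equations and the other an inconsistent one. This use of equations goes back to Cai, Fürer and Immerman [1992], and the game below is a linear variant of Hella's [1996] bijective game.

### 5.1 Systems of Equations

Let $p$ be a prime and $C$ a finite set of unknowns. A *system* is a finite list of equations $\ell_j=b_j$ over $\mathbb F_p$, where $\ell_j$ is a linear form in a nonempty set $E_j$ of at most 11 unknowns. The equations are divided into *early* and *late*, with the early ones listed first. Early equations have $b_j=0$. Let $Z\subseteq\mathbb F_p^C$ be their solution space.

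Fix a number $K$. A *position* is a pair $(P,\delta)$ such that $P\subseteq C$, $|P|\le K$, $\delta\in Z$, and $\delta$ satisfies each late equation with $E_j\subseteq P$. In a *move*, Spoiler names a set $P'$ of at most $K$ unknowns. Duplicator must reply with a position $(P',\delta')$ in which $\delta'$ agrees with $\delta$ on $P$. The move is *free* if $P\subseteq P'$.

A position is *$r$-safe* if Duplicator has a strategy for replying throughout every play from it that contains at most $r$ nonfree moves. The system is *$(K,R)$-hard* if $(\emptyset,0)$ is $R$-safe.

### 5.2 Descriptions That Test a System

Make $m\ge2$ copies of each unknown, indexed by $[m]=\{1,\dots,m\}$. A *switch* is a triple $(j,\iota,y)$ with $\iota:E_j\to[m]$ and $y\in\mathbb F_p$. Informally, it asserts that $\ell_j$ has value $y$ on the copies selected by $\iota$.

Let $G$ be the additive group $\mathbb F_p^{C\times[m]}$. For $g\in G$ and a selection $\iota$ of copies, write $g|\iota$ for the vector $c\mapsto g(c,\iota(c))$. Then $G$ acts on switches by

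$$g(j,\iota,y)=(j,\iota,\,y+\ell_j(g|\iota)).$$

Suppose that $D$ has an action symbol $\mathit{Close}(w)$ for each switch $w$. For $h:C\to[m]$, let $A_h$ be the sequence of the actions $\mathit{Close}(j,h|_{E_j},0)$, in the order of the equations. Let $B_h$ be the corresponding sequence of the actions $\mathit{Close}(j,h|_{E_j},b_j)$. We say that $(D,s_0)$ *tests the system with delay $L$* if

- $G$ acts on $(D,s_0)$ by symmetries, with $g\,\mathit{Close}(w)=\mathit{Close}(gw)$;
- there is a sequence $\tau$ of actions, each fixed by $G$, such that for every $h$ the sequence $A_h\tau$ is executable from $s_0$ and $B_h\tau$ is not;
- $L$ is the number of late equations plus the length of $\tau$.

**Proposition 3.** *Let $\kappa$ be a positive integer, and let $(D,s_0)$ test a $(2\kappa+11,\,qL)$-hard system with delay $L$. Every $q$-step implementation that respects a subgroup $G_0$ of $G$ of index $p^k$, where $k<m$, has size at least $(m-k)^\kappa$. In particular, every symmetric $q$-step implementation has size at least $m^\kappa$.*

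The difficulty is that an auxiliary fluent may involve all the unknowns. We show that, for a suitable choice of copies, each node of a small implementation constrains only a few of the chosen ones. As in [Rossman, 2019], we measure stabilizers by their orthogonal complements.

*Proof.* Assume that the size is less than $(m-k)^\kappa$.

*Nodes.* Number equal sibling subtrees $1,2,\dots$ in every term. A node is specified by the name of its term and the sequence of numbered subtrees leading to it. Renaming fluents and actions, while keeping these numbers, defines an action of $G_0$ on nodes. It preserves parents and operation labels, and $g$ sends a leaf labeled $c$ to a leaf labeled $gc$. Let $S(\nu)$ be the stabilizer of node $\nu$ in $G_0$.

*Choice of copies.* Orthogonal complements are taken in $G$, with respect to the standard dot product. Since $G_0^\perp$ has dimension $k$, there is a set $I$ of $k$ coordinates such that no nonzero element of $G_0^\perp$ vanishes on $I$. Let $W(\nu)$ be the space of elements of $S(\nu)^\perp$ that vanish on $I$.

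The space $S(\nu)^\perp$ consists of $[G_0:S(\nu)]$ cosets of $G_0^\perp$, and each contains at most one element of $W(\nu)$. So $|W(\nu)|$ is at most the size of the orbit of $\nu$. As $G_0$ is abelian, $W(\nu)$ is the same for all nodes in an orbit. Therefore the union of all the spaces $W(\nu)$ has fewer than $(m-k)^\kappa$ elements.

Choose each $h(c)$ independently and uniformly among the $i$ with $(c,i)\notin I$. A vector with at least $\kappa$ nonzero coordinates is supported on the graph of $h$ with probability at most $(m-k)^{-\kappa}$. We can thus fix $h$ so that this happens to no such vector in any $W(\nu)$.

Let $W_h(\nu)$ be the space of elements of $S(\nu)^\perp$ supported on the graph of $h$; it is contained in $W(\nu)$. Let $P(\nu)$ be the set of unknowns $c$ for which some element of $W_h(\nu)$ is nonzero at $(c,h(c))$. These sets have three properties.

(i) $|P(\nu)|<2\kappa$. A random element of $W_h(\nu)$ has on average at least $|P(\nu)|/2$ nonzero coordinates, and always fewer than $\kappa$.

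(ii) If $\mu$ is a child of $\nu$, then $P(\nu)\subseteq P(\mu)$, because $S(\mu)\subseteq S(\nu)$.

(iii) Every $\delta\in\mathbb F_p^C$ that vanishes on $P(\nu)$ equals $u|h$ for some $u\in S(\nu)$. Indeed, the orthogonal complement of $\{u|h:u\in S(\nu)\}$ is $\{\lambda|h:\lambda\in W_h(\nu)\}$, and $\delta$ is orthogonal to that space.

The last argument, applied to $G_0$, shows that every $\delta\in\mathbb F_p^C$ equals $g|h$ for some $g\in G_0$.

*Comparison of two runs.* Run the implementation on the expansions of $A_h\tau$ and $B_h\tau$, ignoring preconditions. The runs coincide through the early equations. Call their remaining actions $\beta_1,\dots,\beta_{qL}$ and $\beta'_1,\dots,\beta'_{qL}$. Let $\sigma_i$ and $\sigma_i'$ be the states after $i$ of these, so that $\sigma_0=\sigma_0'$. Let $E(i)$ be $E_j$ if $\beta_i$ comes from the action for equation $j$, and empty if it comes from $\tau$. By the definition of a position, for $g\in G_0$,

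$$\text{if }(P,g|h)\text{ is a position and }E(i)\subseteq P,\text{ then }g\beta_i=\beta_i'.\tag{2}$$

We claim the following. Let $g\in G_0$, let $|E|\le11$, and let $(P(\nu)\cup E,\,g|h)$ be an $i$-safe position. Then the value of $\nu$ in $\sigma_i$ equals the value of $g\nu$ in $\sigma_i'$. The proof is by induction on $i$ and, for fixed $i$, on the height of $\nu$. By (i), all sets named below are small enough.

Suppose that $\nu$ is labeled by an operation. Let $O$ be an orbit of $S(\nu)$ on the children of $\nu$. All $\mu\in O$ have the same set $P(\mu)$. By (ii), the move to $P(\mu)\cup E$ is free, so it has an $i$-safe reply, with some vector $\delta'$. By (iii), there is $u\in S(\nu)$ such that $g'=g+u$ satisfies $g'|h=\delta'$. By induction, each $\mu\in O$ has the same value in $\sigma_i$ as $g'\mu$ has in $\sigma_i'$. Now $g'O=gO$, and the sets $gO$ partition the children of $g\nu$. Hence $\nu$ and $g\nu$ apply the same operation to the same multiset.

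Suppose that $\nu$ is labeled by a fluent $c$ and $i=0$. Since $g|h\in Z$, the element $g$ fixes every action in the common initial part of the runs. It also fixes the initial state, and so it fixes $\sigma_0$. Thus $\sigma_0(c)=\sigma_0'(gc)$.

Suppose that $\nu$ is labeled by $c$ and $i>0$. Let $\rho$ be the root of $\mathit{New}(\beta_i,c)$. The move to $P(\rho)\cup E(i)$ has an $(i-1)$-safe reply, with some vector $\delta'$. Choose $g'\in g+S(\nu)$ with $g'|h=\delta'$, as before. Then $g'c=gc$, and $g'\beta_i=\beta_i'$ by (2). So $g'\rho$ is the root of $\mathit{New}(\beta_i',gc)$, and the induction hypothesis gives $\sigma_i(c)=\sigma_i'(gc)$. This proves the claim.

Finally, let $\rho$ be the root of $\mathit{Pre}(\beta_i)$. The move from $(\emptyset,0)$ to $P(\rho)\cup E(i)$ has a $qL$-safe reply. Write its vector as $g|h$ with $g\in G_0$. By (2) and the claim, $\beta_i$ is executable in $\sigma_{i-1}$ iff $\beta_i'$ is executable in $\sigma_{i-1}'$. So both runs are executable or neither is, a contradiction. ∎

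## 6 Optimality of the Elimination Methods

### 6.1 Layered Systems

Layered systems of parity equations have been used to force long pebble games by Berkholz and Nordström [2016] and, with expanders, by Grohe, Lichter and Neuen [2023]. Our game requires Duplicator to satisfy all early equations at every move. Random coefficients will make this possible.

Write $|v|$ for the number of nonzero coordinates of a vector $v$.

**Lemma 1.** *There is $\gamma>0$ such that, for every prime $p$ and every $t$, some invertible $t\times t$ matrix $M$ over $\mathbb F_p$ has at most 10 nonzero entries in each row and satisfies $|vM|\ge2|v|$ for all row vectors $v$ with $|v|\le\gamma t$.*

*Proof.* We use the standard random construction of expanders. For each row, choose 9 columns independently and uniformly. Let $B$ have 1 in the chosen places and 0 elsewhere. For $r\le t/6$, the probability that some $r$ rows together meet fewer than $6r$ columns is at most

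$$\binom tr\binom t{6r}\Big(\frac{6r}t\Big)^{9r}\le\big(216\,e^7(r/t)^2\big)^r.$$

For small enough $\gamma$, the sum over $1\le r\le\gamma t$ is less than 1. Fix a matrix $B$ for which none of these events occurs. For any $r\le\gamma t$ rows, at least $2\cdot6r-9r=3r$ columns meet exactly one of them. Hence $|vB|\ge3|v|$ when $|v|\le\gamma t$.

The polynomial $\det(B+\operatorname{diag}(x_1,\dots,x_t))$ is multilinear and contains the monomial $x_1\cdots x_t$. It is therefore nonzero at some point of $\{0,1\}^t$. Let $M$ be the corresponding matrix. Then $|vM|\ge|vB|-|v|$. ∎

A *layered system* of width $t$ and height $H$ has as unknowns the coordinates of column vectors $z^0,\dots,z^H$ of length $t$. Its early equations are the coordinates of

$$z^i-M\Lambda_i z^{i-1}=0\qquad(1\le i\le H),$$

where $M$ is from Lemma 1 and each $\Lambda_i$ is an invertible diagonal matrix. Its $t+1$ late equations are the coordinates of $z^0=0$ and the equation $o=1$, where $o$ is the first coordinate of $z^H$.

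Regard each unknown as a linear function on $Z$. None of these functions is zero. A *circuit* is a minimal linearly dependent set of unknowns.

**Lemma 2.** *Let $a,s$ be positive integers, and suppose that $p\ge3$, $\gamma t\ge(4a+3)s$ and $t(H+1)\le p^a$. The matrices $\Lambda_i$ can be chosen so that, in every circuit with at most $s$ elements, any two elements are at most $s$ layers apart.*

*Proof.* Consider row vectors $y=(y^0,\dots,y^H)$ with $\sum_i|y^i|\le s$. Define

$$v^H=y^H,\qquad v^{i-1}=v^iM\Lambda_i+y^{i-1}.$$

On $Z$ we have $\sum_{j\ge i}y^jz^j=v^iz^i$. In particular, $y$ is a linear dependency iff $v^0=0$.

Choose the diagonal entries independently and uniformly among the nonzero elements of $\mathbb F_p$. Put $w=(4a+2)s$. Call a pair $(y,i)$ with $1\le i\le H$ *bad* if $v^0=0$ and $|v^iM|>w$. Fix all diagonal matrices except $\Lambda_i$. This determines $v^iM$. By invertibility, only one value of $v^iM\Lambda_i$ makes $v^0$ zero, while $v^iM\Lambda_i$ is uniformly distributed over $(p-1)^{|v^iM|}$ vectors. So a pair is bad with probability at most $(p-1)^{-w}$. The number of pairs is at most

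$$p^a\cdot(p^{a+1})^s\le p^{(2a+1)s}<(p-1)^w.$$

Fix a choice with no bad pairs.

If $y$ is a dependency, then $|v^i|\le w+s\le\gamma t$ for every $i$. By Lemma 1,

$$2|v^i|\le|v^iM|\le|v^{i-1}|+|y^{i-1}|.$$

Summing over $1\le i\le H$ and using $v^0=0$ gives $\sum_i|v^i|\le s$.

Now let the support of $y$ be a circuit, with lowest layer $i_0$ and highest layer $i_1$. For $i_0<i\le i_1$ we have $v^i\ne0$, since otherwise the part of $y$ in layers $i$ and above would be a smaller dependency. Hence $i_1-i_0\le s$. ∎

**Lemma 3.** *If the conclusion of Lemma 2 holds for $s=2K+1$, and $H>s(R+1)$, then the layered system is $(K,R)$-hard.*

*Proof.* In all her replies, Duplicator gives $o$ the value 1. To answer a move from $P$ to $P'$, she keeps the values on $P\cup\{o\}$ and treats the other elements of $P'$ one at a time. If an unknown is a linear combination, on $Z$, of those that already have values, she gives it the forced value. Otherwise she gives it 0. The resulting values extend to an element of $Z$, which is her reply. We need only show that no unknown in layer 0 receives a nonzero value.

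Cut the play immediately before each nonfree move. This gives at most $R+1$ blocks. Consider a block that starts from a set $P$. Let $Q$ be the union of $P\cup\{o\}$ with the sets named in the block. Those sets form a chain, so $|Q|\le s$.

A newly assigned nonzero value is forced. The unknown receiving it therefore lies in a circuit within $Q$ that also contains an unknown with an earlier nonzero value. The relation "equal, or contained in a common circuit within $Q$" is transitive; this is the usual connectivity relation of a matroid [Oxley, 2011, Chapter 4]. Consequently, each unknown that becomes nonzero in the block is related in this way to an element of $P\cup\{o\}$ that was nonzero at its start. By Lemma 2, the two are at most $s$ layers apart.

Initially only $o$ is nonzero. So no nonzero value appears below layer $H-s(R+1)$, which is positive. ∎

### 6.2 Testing Layered Systems

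For each switch $w$, introduce a basic Boolean fluent $\mathit{On}(w)$. Action $\mathit{Close}(w)$ is always executable and makes it true. Introduce also Boolean fluents $\mathit{Val}(c,i,x)$ for $c\in C$, $i\in[m]$ and $x\in\mathbb F_p$, read "copy $i$ of $c$ has been found to equal $x$."

Each unknown $c$ has a defining equation $j$. It is $c=0$ in layer 0, and the early equation for $c$ in the other layers. Associate with $\mathit{Val}(c,i,x)$ the formula

$$\bigvee_{\iota,\xi}\Big(\mathit{On}(j,\iota,\ell_j(\xi))\wedge\bigwedge_{c'\in E_j\setminus\{c\}}\mathit{Val}(c',\iota(c'),\xi(c'))\Big),\tag{3}$$

where $\iota:E_j\to[m]$ and $\xi:E_j\to\mathbb F_p$ range over the functions with $\iota(c)=i$ and $\xi(c)=x$. Let $j_o$ be the equation $o=1$. Action $\mathit{Test}$ has no effects, and its precondition is

$$\neg\bigvee_{i\in[m],\ x\ne y}\big(\mathit{Val}(o,i,x)\wedge\mathit{On}(j_o,i,y)\big).\tag{4}$$

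We form two acyclic descriptions. In both, $s_0$ makes all basic fluents false.

In $D_1$, each $\mathit{Val}(c,i,x)$ is derived. It is caused to be true if (3) holds, and false otherwise. This description is feedback-free and has depth $H+1$. Let $\tau$ be the single action $\mathit{Test}$.

Description $D_2$ has a parameter $d$ that divides $H$. It differs from $D_1$ in the layers whose numbers are positive multiples of $d$. There $\mathit{Val}(c,i,x)$ is basic, and an always executable action $\mathit{Clock}$ causes it to be true if (3) holds. The depth is at most $d$. Let $\tau$ consist of $H/d$ occurrences of $\mathit{Clock}$ followed by $\mathit{Test}$.

Let $g\in G$ act on $\mathit{On}$ and $\mathit{Close}$ through switches, send $\mathit{Val}(c,i,x)$ to $\mathit{Val}(c,i,x+g(c,i))$, and fix $\mathit{Test}$ and $\mathit{Clock}$. By linearity of the forms $\ell_j$, this is a symmetry of each description with its initial state.

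The sequences $A_h$ and $B_h$ differ only in the switch for $j_o$. Just before $\mathit{Test}$, in either run of either description, the true $\mathit{Val}$ fluents are exactly the fluents $\mathit{Val}(c,h(c),0)$. This follows by induction on layers; in $D_2$, each $\mathit{Clock}$ advances the computation by $d$ layers. So (4) holds in the first run and fails in the second.

Thus $D_1$ tests the system with delay $t+2$, and $D_2$ tests it with delay $t+2+H/d$. Both have size $O(t(H+1)(mp)^{11})$.

### 6.3 Lower Bounds

**Proposition 4.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following hold for all sufficiently large $n$.*

*(a) If $1\le q\le d\le n^{2/3-\varepsilon}$, then some feedback-free acyclic description of size at most $n$ and depth at most $d$, with some initial state, has no symmetric $q$-step implementation of size less than $n^{\eta\sqrt{d/q}}$.*

*(b) If $1\le q\le d\le n^{1/3-\varepsilon}$, then some acyclic description of size at most $n$ and depth at most $d$, with some initial state, has no symmetric $q$-step implementation of size less than $n^{\eta d/q}$.*

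*Both statements remain true for implementations that respect only a subgroup of index at most $2^{n^\eta}$ of the symmetry group.*

*Proof.* Constants may depend on $\varepsilon$. Choose a prime $p$ between $n^{\varepsilon/44}$ and $n^{\varepsilon/22}$. Let $m=p$ and $a=\lceil44/\varepsilon\rceil$, so that $n\le p^a$ and $(mp)^{11}\le n^\varepsilon$. For a positive integer $\kappa$, put

$$K=2\kappa+11,\qquad s=2K+1,\qquad t=\lceil(4a+3)s/\gamma\rceil.$$

Then $s\le27\kappa$ and $t=O(\kappa)$.

For (a), let $L=t+2$ and $H=s(qL+1)+1$. Then $H=O(q\kappa^2)$. Take $\kappa=\lfloor\theta\sqrt{d/q}\rfloor$, with a constant $\theta>0$ so small that $H+1\le d$ whenever $\kappa\ge1$. Use $D_1$. The number of unknowns is $O(d^{3/2})=O(n^{1-3\varepsilon/2})$.

For (b), take $\kappa=\lfloor d/(136q)\rfloor$, $H=td$ and $L=2t+2$. If $\kappa\ge1$, then

$$s(qL+1)\le5sqt\le135\,\kappa qt<H.$$

Use $D_2$. The number of unknowns is $O(d^3)=O(n^{1-3\varepsilon})$.

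Suppose that $\kappa\ge1$. In both cases, for large $n$, the description has size at most $n$ and the number of unknowns is at most $p^a$. By Lemmas 2 and 3, the system can be chosen $(K,qL)$-hard.

Take $\eta\le\varepsilon/50$. A subgroup of index at most $2^{n^\eta}$ in the symmetry group has a preimage in $G$ of index $p^k$, where $k\le n^\eta\le m/2$. By Proposition 3, an implementation respecting it has size at least $(m/2)^\kappa=n^{\Omega(\kappa)}$. This is the required bound when $\eta$ is small enough.

If $\kappa=0$, then $d/q$ is bounded by a constant. Any description of depth 0 and size at most $n$ with $\Omega(n)$ action symbols then gives the bound, since each action needs a precondition term. ∎

Propositions 1, 2 and 4 give the first two rows of the table in the introduction.

## 7 Static Laws with Cycles

Cyclic laws can specify a state as the unique solution of a set of constraints. We use uniquely solvable linear systems, in the spirit of Gurevich and Shelah [1996]. Duplicator's strategy follows the expansion argument of Ben-Sasson and Wigderson [2001].

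**Proposition 5.** *Every deterministic description of size $n$, with any initial state, has a symmetric 1-step implementation of size $2^{O(n)}$. There are deterministic definite descriptions of size at most $n$, with initial states, all of whose symmetric $q$-step implementations have size $2^{\Omega(n)}$. The implied constant does not depend on $q$.*

*Proof.* For the upper bound, use one Boolean fluent for each fluent atom. Write every precondition and update as a disjunction over the states in which it holds. There are at most $2^n$ states.

For the lower bound, let $p=m=2$, and take $M$ from Lemma 1 with $t$ large. Consider the system with no early equations and with late equations $Mz=0$ and $o=1$, where $o$ is the first coordinate of $z$. Let $K=\lfloor\gamma t/8\rfloor$. We show first that it is $(K,R)$-hard for every $R$.

A sum of $r\le\gamma t$ distinct equations has at least $r/2$ unknowns on its left side. Indeed, if it uses $r'\ge1$ rows of $M$, then it has at least $2r'-1\ge(r'+1)/2$ unknowns. The case $r'=0$ is clear.

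For a set $Q$ of at most $2K$ unknowns, let $\mathcal L(Q)$ consist of the formal sums of at most $4K$ equations whose left sides mention only $Q$. The sum of two members involves at most $8K\le\gamma t$ equations. By the preceding paragraph, it then involves at most $4K$. So $\mathcal L(Q)$ is a vector space. Also $\mathcal L(\emptyset)$ contains only the empty sum.

Duplicator maintains the condition that $\delta$ satisfies $\mathcal L(P)$. On a move to $P'$, she chooses a vector $\delta'$ that agrees with $\delta$ on $P$ and satisfies $\mathcal L(P\cup P')$. These linear conditions are consistent, because every member of $\mathcal L(P\cup P')$ that mentions only $P$ belongs to $\mathcal L(P)$. Her reply is a position, since $\mathcal L(P')$ contains every single equation that mentions only $P'$. Thus she can play forever.

It remains to test this system. Use $\mathit{On}$, $\mathit{Close}$ and $\mathit{Test}$ as in Section 6.2. Call a switch *main* if it belongs to a row of $M$. Define two kinds of Boolean fluents by acyclic static laws:

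- $\mathit{Sel}(c,i)$ holds iff some main switch $(j,\iota,y)$ with $c\in E_j$ and $\iota(c)=i$ is on;
- $\mathit{Ready}$ holds iff exactly one switch is on for each row of $M$, and no $c$ satisfies both $\mathit{Sel}(c,1)$ and $\mathit{Sel}(c,2)$.

Add the laws

$$
\begin{array}{l}
\textbf{caused } \mathit{Val}(c,i,x) \textbf{ if } \mathit{Val}(c,i,x),\\
\textbf{caused } \neg\mathit{Val}(c,i,x) \textbf{ if } \neg\mathit{Val}(c,i,x),\\
\textbf{never } \mathit{Val}(c,i,x)\wedge\neg(\mathit{Ready}\wedge\mathit{Sel}(c,i)),\\
\textbf{never } \bigwedge_x\mathit{Val}(c,i,x),\\
\textbf{never } \mathit{Ready}\wedge\mathit{Sel}(c,i)\wedge\bigwedge_x\neg\mathit{Val}(c,i,x),\\
\textbf{never } \mathit{On}(j,\iota,y)\wedge\bigwedge_{c\in E_j}\mathit{Val}(c,\iota(c),\xi(c)),
\end{array}
$$

the last for all main switches and all $\xi:E_j\to\mathbb F_2$ with $\ell_j(\xi)\ne y$.

If $\mathit{Ready}$ is false, all $\mathit{Val}$ fluents are false. If it is true, they record on the selected copies the unique solution of a system with matrix $M$. Hence each setting of the switches extends to exactly one state. In that state, the value of every fluent other than the $\mathit{On}$ fluents is caused by a static law. So the description is deterministic, and every action $\mathit{Close}(w)$ is executable. The description is definite and has size $O(t)$.

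Let all switches be off initially. The group $G$ acts as before, fixing $\mathit{Sel}$ and $\mathit{Ready}$. After $A_h$ or $B_h$ the recorded solution is zero, so $\mathit{Test}$ is executable in the first case only. Proposition 3, with $\kappa=\lfloor(K-11)/2\rfloor$, gives the bound $2^{\Omega(t)}$ for every $q$. Take $t$ proportional to $n$. ∎

## 8 Conclusion

Multi-valued constants with finite domains can be eliminated from C+ cheaply and symmetrically. Static laws cannot, whatever auxiliary fluents are used. For acyclic laws, in the stated ranges of depth, we have determined the tradeoff between description size and plan length up to a constant factor in the exponent.

The bounds do not meet for larger depths. For instance, as a function of size alone, the worst case for symmetric 1-step implementations of feedback-free descriptions lies between $2^{n^{1/3-\varepsilon}}$ and $2^{O(\sqrt n\log n)}$. Our lower bounds also do not cover translations in which a planner chooses among auxiliary actions, since such choices can break the symmetry.

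## References

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60, 2017.

E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48, 2001.

C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In *Proc. LICS*, 2016.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

S. Datta, A. Mukherjee, T. Schwentick, N. Vortmeier, and T. Zeume. A strategy for dynamic programs: Start over and muddle through. *Logical Methods in Computer Science*, 15, 2019.

E. Giunchiglia, J. Lee, V. Lifschitz, and H. Turner. Causal laws and multi-valued fluents. 2001. arXiv:2307.10227.

E. Grädel and S. Siebertz. Dynamic definability. In *Proc. ICDT*, 2012.

M. Grohe, M. Lichter, and D. Neuen. The iteration number of the Weisfeiler–Leman algorithm. In *Proc. LICS*, 2023.

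Y. Gurevich and S. Shelah. On finite rigid structures. *Journal of Symbolic Logic*, 61, 1996.

W. He and B. Rossman. Symmetric formulas for products of permutations. In *Proc. ITCS*, 2023. arXiv:2211.15520.

L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

F. Lin. Compiling causal theories to successor state axioms and STRIPS-like systems. *Journal of Artificial Intelligence Research*, 19, 2003.

B. Nebel. On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research*, 12, 2000.

J. Oxley. *Matroid Theory*. Second edition. Oxford University Press, 2011.

S. Patnaik and N. Immerman. Dyn-FO: A parallel, dynamic complexity class. *Journal of Computer and System Sciences*, 55, 1997.

E. Pednault. ADL and the state-transition model of action. *Journal of Logic and Computation*, 4, 1994.

B. Rossman. Subspace-invariant AC⁰ formulas. *Logical Methods in Computer Science*, 15, 2019.

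S. Thiébaux, J. Hoffmann, and B. Nebel. In defense of PDDL axioms. *Artificial Intelligence*, 168, 2005.

T. Zeume and T. Schwentick. On the quantifier-free dynamic complexity of reachability. *Information and Computation*, 240, 2015. arXiv:1306.3056.
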